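# Learning to erase mixed states and continuous classes: optimal work in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Zhang and Preskill showed that an efficient learner for a finite class of well-separated pure states gives an efficient way to erase many copies at Landauer's limit. We extend this principle to mixed states and continuous classes. Consider Gibbs states of local Hamiltonians with $d$ unknown real couplings, either on a chain at any fixed temperature or with bounded degree at high temperature. A polynomial-size circuit erases $N$ copies of such a state $\rho$ with mean work $NS(\rho)+\frac d2\ln N+O(d)$, for every $N\ge1$. In the worst case over the couplings, no protocol of any size saves more than $O(d)$. For discrete couplings we attain, within any additive error, the cost those authors anticipated for thermal states. For matrix product states we attain Landauer's limit of the Haar ensemble within any additive error, at every $N$. At low temperature, such precision is impossible in polynomial time unless $\mathsf{NP}\subseteq\mathsf{BQP}$.

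---

How much work does it take to reset a many-body system in an unknown state, if the reset must finish in polynomial time?

Zhao, Zhang and Preskill [1] gave an answer for $N$ copies of one of $m$ well-separated pure states on $n$ qubits. They run a learner reversibly, undo the preparation of each copy, and erase the learned label. Once $N$ exceeds the sample complexity, this costs the optimal $k_BT\ln m$. It is efficient when learning and preparation are.

Two features of that setting are essential to the argument. A known pure state can be reset by inverting its preparation circuit, and a discrete label can be read with almost no disturbance. For continuous classes, Ref. [1] guarantees only a small error on each copy. It leaves mixed states open, singling out thermal states of unknown Hamiltonians and anticipating the cost $N\sum_xp_xS(\rho_x)+S(p)$ for a prior $p$.

Later protocols attain optimal asymptotic work rates for unknown mixed states [3–5], including translation-invariant Gibbs states on chains [6]. Those results concern rates and do not provide circuits of size polynomial in $n$.

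Here we construct such circuits and control the total work at finite $N$. We first erase a known noncommuting Gibbs state at its entropy. We then learn real parameters gently enough that all copies remain usable. Together these give the main result, Theorem 4, which settles the thermal-state question for chains and at high temperature. Theorem 5 treats a continuous class of pure states, and Theorem 6 shows that some restriction on the Hamiltonian is necessary.

## I. General formulation

We set $k_BT=1$, use natural logarithms, and write $S$ for von Neumann or Shannon entropy.

A *protocol* is a circuit of two-qubit gates acting on the input, ancillas in $|0\rangle$, and a bath of noninteracting thermal qubits. Its work $W(\tau)$ on input $\tau$ is the mean energy gained by the bath, as in [2] and [1, Definition 1]. Gates touching the bath count toward its size.

Let $w$ be the number of input and ancilla qubits, and let $0<\epsilon\le1/2$. The protocol has *accuracy* $\epsilon$ if, on every input, these qubits all end in $|0\rangle$ except with probability $\epsilon/w$. It is *efficient* if it can be constructed in time polynomial in $n,N,1/\epsilon$ and its bath energies are polynomially bounded. Landauer's principle reads

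$$W(\tau)\ge S(\tau)-r_\epsilon,\qquad r_\epsilon=h(\epsilon)+\epsilon, \tag{1}$$

where $h$ is the binary entropy. This holds for any bath and any unitary (Appendix B).

The following property replaces the inverse preparation circuit.

**Definition 1.** A family $\{\rho_x\}$ is *efficiently erasable* if, given $x$, one can construct an efficient protocol of accuracy $\epsilon$, with a bath independent of $x$, such that

$$W(\tau)\le-\operatorname{tr}\tau\ln\rho_x+\epsilon\quad\text{for all states }\tau. \tag{2}$$

Pure states with efficiently computable preparation circuits qualify, since the right side is finite only for $\tau=\rho_x$. For finite classes, the argument of [1] then adapts directly.

**Theorem 1 (finite classes).** Let $\{\rho_x\}$ be finite and efficiently erasable. Suppose a polynomial-time learner identifies $x$ from $s$ copies with probability at least $2/3$. Let $p$ be a prior whose bitwise conditional probabilities are efficiently computable. There is a constant $C$ such that, for $N\ge Cs\ln(nN/\epsilon)$, an efficient protocol of accuracy $\epsilon$ satisfies

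$$W(\rho_x^{\otimes N})\le NS(\rho_x)+\ln(1/p_x)+\epsilon\quad\text{for all }x.$$

Every protocol of accuracy $\epsilon$ has average work at least $N\sum_xp_xS(\rho_x)+S(p)-\epsilon-r_\epsilon$.

Pure states with a uniform prior recover the cost $\ln m$.

A continuous class needs a different argument, because the estimate fluctuates and uncomputation does not restore the copies. Let $P_1,\dots,P_d$ be Pauli strings, with $d\le\mathrm{poly}(n)$, and fix $b>0$. Put

$$\rho_\theta=e^{\theta\cdot P-\phi(\theta)},\qquad \phi(\theta)=\ln\operatorname{tr}e^{\theta\cdot P},\qquad\theta\in\Theta=[-b,b]^d.$$

**Theorem 2 (continuous classes).** Suppose that each $P_a$ anticommutes with at most $g$ of the others, and that:

1. $\nabla^2\phi\succeq\alpha I$ on $\Theta$, with $\alpha>0$;
2. $\phi$ can be computed deterministically to additive error $\delta$ in time $\mathrm{poly}(n,1/\delta)$;
3. the states $\rho_\theta$ with rational $\theta$ are efficiently erasable.

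There is $C=C(\alpha,b,g)$ such that, for every $N\ge1$, an efficient protocol of accuracy $\epsilon$ satisfies

$$W(\tau)\le\min_{\theta\in\Theta}\big(-\operatorname{tr}\tau\ln\rho_\theta^{\otimes N}\big)+\frac d2\ln N+Cd \tag{3}$$

for **every** state $\tau$ on $nN$ qubits. Conversely, for $\theta$ uniform on $\Theta$, every protocol of accuracy $1/2$ satisfies

$$\mathbb E_\theta\big[W(\rho_\theta^{\otimes N})-NS(\rho_\theta)\big]\ge\frac d2\ln N-Cd. \tag{4}$$

Equation (3) needs no promise on the input. The copies may be entangled with each other, and their states may lie outside the class.

## II. Work and complexity

The main difficulty is to establish (2) for interacting systems, whose eigenbasis we cannot compute. Define

$$\|X\|_\rho=\|\rho^{1/4}X\rho^{1/4}\|_2,\qquad \operatorname{Var}_\rho X=\min_{c\in\mathbb C}\|X-cI\|_\rho^2.$$

Throughout, $A$ ranges over the $3n$ single-qubit Pauli operators.

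**Theorem 3 (known Gibbs states).** Let $K\ge n$. Let $H$ be a real combination of at most $K$ Pauli strings, with coefficients of total absolute value at most $K$. Suppose that every state $\rho\propto e^{-sH}$, $0\le s\le1$, satisfies

$$\operatorname{Var}_\rho X\le K\sum_A\|[A,X]\|_\rho^2\ \text{ for all }X,\qquad \|\rho^{1/2}A\rho^{-1/2}\|\le K\ \text{ for all }A. \tag{5}$$

Then a protocol of accuracy $\epsilon$ satisfying (2) for $e^{-H}/\operatorname{tr}e^{-H}$ can be constructed in time $\mathrm{poly}(K,1/\epsilon)$. Its bath depends only on $n,K,\epsilon$.

We apply this to local Hamiltonians. Let the $P_a$ be distinct nonidentity Pauli strings, each supported in a block $B_a$ of at most $k$ qubits. Let each qubit lie in at most $\Delta$ blocks, where $k,\Delta\ge2$ are constants. The inverse temperature of the source is absorbed into $\theta$. We consider two regimes:

- **Chains:** the blocks are intervals of a line, and $b$ is any constant.
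- **High temperature:** the blocks are arbitrary, and $b\le b_0(k,\Delta)$ for a suitable positive constant $b_0$.

Neither commutativity nor translation invariance is assumed.

**Theorem 4 (unknown Gibbs states).** In both regimes, the hypotheses of Theorem 2 hold with $\alpha$ and $g$ independent of $n$. Hence (3) holds, and for every $N\ge1$,

$$\inf_{\text{protocols}}\ \max_{\theta\in\Theta}\big[W(\rho_\theta^{\otimes N})-NS(\rho_\theta)\big]=\frac d2\ln N+O(d).$$

The infimum is over protocols of accuracy $\epsilon$ and arbitrary size, and an efficient protocol attains the right side. If the couplings lie on a grid of spacing $\zeta\ge1/\mathrm{poly}(n)$, Theorem 1 applies with $s=O(d/\zeta^2)$.

Thus an unknown real coupling costs $\frac12\ln N+O(1)$. This includes the disturbance caused by learning it and the erasure of its estimate.

Our second class is matrix product states. Let $\chi$ be a power of two, and put

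$$\chi_i=\min(\chi,2^i,2^{n-i}),\qquad m_i=2\chi_{i-1},\qquad d_\chi=\sum_{i=1}^n\chi_i(m_i-\chi_i)\le n\chi^2.$$

Consider all pure states with Schmidt rank at most $\chi_i$ across the cut after qubit $i$, for each $i$. Each is a contraction of isometries $V_i:\mathbb C^{\chi_i}\to\mathbb C^{\chi_{i-1}}\otimes\mathbb C^2$. Draw these independently from Haar measure, and let $\Omega_N=\mathbb E\,\psi^{\otimes N}$, where $\psi$ is the resulting density matrix.

**Theorem 5 (matrix product states).** For every $N\ge1$, a protocol of accuracy $\epsilon$, constructible in time $\mathrm{poly}(n,N,\chi,1/\epsilon)$, satisfies

$$W(\Omega_N)\le S(\Omega_N)+\epsilon.$$

It also satisfies $W(\psi^{\otimes N})\le d_\chi\ln(N+1)+\epsilon$ for every $\psi$ in the class. For fixed $n$ and $\chi$, we have $S(\Omega_N)/\ln N\to d_\chi$ as $N\to\infty$.

For this class, Ref. [1] gives a cost $\exp\tilde\Theta(\log\chi)$ with a per-copy error guarantee. Theorem 5 resets all copies jointly and matches (1) up to an arbitrarily small additive error. It does so even when there are too few copies to learn the state.

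## III. Computational hardness

Knowing the Hamiltonian is not sufficient in general. For a 3-regular graph $G$ on $n$ vertices, let $\rho_G\propto\exp(-b\sum_{ij\in G}Z_iZ_j)$.

**Theorem 6.** There is a constant $b$ with the following property. Suppose a polynomial-time algorithm, given $G$, outputs some $N\ge1$ and a protocol of accuracy $1/2$ with

$$W(\rho_G^{\otimes N})\le NS(\rho_G)+O(\ln n).$$

Then $\mathsf{NP}\subseteq\mathsf{BQP}$.

The reason is that a nearly reversible eraser, run backward, produces a nearly maximum cut with noticeable probability (Appendix E). So the cost in Theorem 1 cannot be reached efficiently for all thermal states, even when $m=1$, unless $\mathsf{NP}\subseteq\mathsf{BQP}$.

## IV. Discussion

For mixed states, knowledge and the ability to use it are separate resources. On chains and at high temperature, both are available in polynomial time. The same circuit then achieves the entropy term and the optimal logarithmic cost of ignorance.

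Our bounds concern mean work, and we do not analyze its fluctuations. The polynomial running times are not optimized, and for chains their degree depends on $b$. We also leave open whether an efficient protocol can attain the optimal $O(d)$ term in Theorem 4.

## V. Methods

We use the elementary operations and composition rules of Appendix B.

### A. Finite classes of states

*Proof of Theorem 1.* A majority vote over $O(\ln(1/\delta))$ runs lowers the learner's failure probability to $\delta$. Following [1], run this procedure coherently, copy its answer, and run it backward. After purifying the input, the result has overlap at least $1-\delta$ with the ideal state. It is therefore within trace distance $\sqrt{2\delta}$ of $\rho_x^{\otimes N}\otimes|x\rangle\langle x|$ with clean workspace.

Controlled on the label, erase each copy using (2). Then erase the label by Lemma 2 and apply the final reset. On the ideal state, these steps cost at most $NS(\rho_x)+\ln(1/p_x)+\epsilon/2$.

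The total energy range of the bath is $\mathrm{poly}(n,N,1/\epsilon)$, uniformly in the number of runs, which is at most $N$. An inverse-polynomial $\delta$ therefore changes the work by at most $\epsilon/2$.

For the converse, the Holevo bound and Fano's inequality give

$$S\Big(\sum_xp_x\rho_x^{\otimes N}\Big)-N\sum_xp_xS(\rho_x)\ge S(p)-h(\delta)-\delta\ln m\ge S(p)-\epsilon,$$

since the number $m$ of labels satisfies $\ln m\le\mathrm{poly}(n)$. Now apply (1). ∎

### B. Continuous classes of states

*Proof of Theorem 2.* Let $\bar P_a$ be the average of $P_a$ over the $N$ copies.

**Measurement.** Put $M=\lceil\sqrt N\rceil$. Let $f(u)=\cos(\pi u/2)$ for $|u|\le1$, and $f(u)=0$ otherwise. For $u\in[-M,M]$,

$$v(u)=\sum_{j=-M}^Mf(u-j)|j\rangle$$

is a real unit vector, and $v$ is $\pi/2$-Lipschitz. The isometry $V_a=v(M\bar P_a)$ appends a pointer, whose observable $Y_a$ takes the value $j/M$ on $|j\rangle$. To implement it, coherently count the eigenvalues of $P_a$, prepare the pointer, and uncompute the count. By construction, $\|(Y_a-\bar P_a)V_a\|\le1/M$.

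Let $R$ be a Pauli string on one copy. If it commutes with $P_a$, then $RV_a=V_aR$. Otherwise $R\bar P_aR$ commutes with $\bar P_a$ and differs from it by $2/N$ in norm. For real unit vectors, $1-\langle v,v'\rangle=\|v-v'\|^2/2$. Hence

$$\|RV_a-V_aR\|\le\kappa,\qquad\|V_a^\dagger RV_a-R\|\le\kappa^2/2,\qquad\kappa=\frac{\pi M}N\le\frac{2\pi}{\sqrt N}.$$

Set $V=V_d\cdots V_1$. Average these bounds over the copies and telescope over the factors of $V$. At most $g$ factors contribute, so

$$\|\bar P_aV-V\bar P_a\|\le g\kappa,\qquad\|V^\dagger\bar P_aV-\bar P_a\|\le\frac{2\pi^2g}N. \tag{6}$$

Moving $Y_a-\bar P_a$ past the factors applied after $V_a$ similarly gives

$$\|(Y_a-\bar P_a)V\|\le\frac{1+2\pi g}{\sqrt N}. \tag{7}$$

**Protocol.** Apply $V$. From the pointer values $y$, reversibly compute $\hat\theta\in\Theta$ minimizing $\Phi_y(\vartheta)=\phi(\vartheta)-\vartheta\cdot y$ to within $1/N$. Since $0\preceq\nabla^2\phi\preceq dI$, hypothesis 2 allows this in deterministic polynomial time, by projected gradient descent with finite differences.

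Erase each copy with the protocol for $\rho_{\hat\theta}$, and uncompute $\hat\theta$. Erase the pointers by Lemma 2, and apply the final reset. Up to an error $\epsilon$, the work is at most

$$N\big\langle\phi(\hat\theta)-\hat\theta\cdot\bar P\big\rangle_{V\tau V^\dagger}+d\ln(2M+1).$$

**Upper bound.** Fix any $\theta\in\Theta$. Strong convexity at the midpoint of $\theta$ and $\hat\theta$ gives

$$\Phi_y(\hat\theta)\le\Phi_y(\theta)-\frac\alpha4\|\hat\theta-\theta\|^2+\frac2N.$$

Apply $uz-\alpha u^2/4\le z^2/\alpha$ in each coordinate, with $u=\hat\theta_a-\theta_a$ and $z=y_a-\bar P_a$. For each $y$ we obtain the operator inequality

$$\phi(\hat\theta)-\hat\theta\cdot\bar P\preceq\phi(\theta)-\theta\cdot\bar P+\frac1\alpha\sum_a(y_a-\bar P_a)^2+\frac2N.$$

Equations (6) and (7), with $2M+1\le5\sqrt N$, now yield

$$W(\tau)\le-\operatorname{tr}\tau\ln\rho_\theta^{\otimes N}+\frac d2\ln N+d\Big(\ln5+2\pi^2gb+\frac{(1+2\pi g)^2}\alpha\Big)+2+\epsilon.$$

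This proves (3).

**Lower bound.** Apply $V$ to $\rho_\theta^{\otimes N}$ and read the pointers. Let $\mu=\nabla\phi(\theta)$. Before measurement, $\bar P_a$ has mean $\mu_a$ and variance at most $1/N$. So (6) and (7) give $\mathbb E(y_a-\mu_a)^2\le(2+4\pi g)^2/N$.

The exact minimizer $\theta^*(y)$ of $\Phi_y$ is $1/\alpha$-Lipschitz in $y$, and $\theta^*(\mu)=\theta$. Therefore

$$\mathbb E\|\theta^*(y)-\theta\|^2\le cd/N,\qquad c=(2+4\pi g)^2/\alpha^2. \tag{8}$$

Gaussians maximize entropy at a given second moment. For uniform $\theta$, the Holevo bound thus gives

$$S(\mathbb E\rho_\theta^{\otimes N})-N\,\mathbb ES(\rho_\theta)\ge I(\theta;y)\ge d\ln(2b)-\frac d2\ln\frac{2\pi ec}N.$$

Together with (1), this proves (4). ∎

### C. Matrix product states

*Proof of Theorem 5.* Write the Schur–Weyl decomposition as $(\mathbb C^m)^{\otimes N}=\bigoplus_\lambda\mathcal Q_\lambda^m\otimes\mathcal P_\lambda$, where permutations of the copies act on $\mathcal P_\lambda$. If $\lambda$ has at most $\chi_i$ rows, Weyl's dimension formula gives

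$$R_i(\lambda):=\frac{\dim\mathcal Q_\lambda^{m_i}}{\dim\mathcal Q_\lambda^{\chi_i}}=\prod_{u\le\chi_i<v\le m_i}\frac{\lambda_u+v-u}{v-u}\le(N+1)^{\chi_i(m_i-\chi_i)}. \tag{9}$$

**Protocol.** Sweep from left to right. Before step $i$, each copy consists of a bond register $\mathbb C^{\chi_{i-1}}$ and the untouched qubits $i,\dots,n$. Join qubit $i$ to the bond, and do the following.

1. Apply the Schur transform to $(\mathbb C^{m_i})^{\otimes N}$.
2. Dephase $\lambda$ using random bits from zero-gap bath qubits, at no cost.
3. Controlled on $\lambda$, erase $\mathcal Q_\lambda^{m_i}$ at cost at most $\ln\dim\mathcal Q_\lambda^{m_i}$.
4. Refill it with the maximally mixed state on $\mathcal Q_\lambda^{\chi_i}\subseteq\mathcal Q_\lambda^{m_i}$, recovering work $\ln\dim\mathcal Q_\lambda^{\chi_i}$.
5. Invert the Schur transform.

This channel has Kraus operators commuting with permutations of the copies. The joint state therefore stays in the symmetric subspace. On that subspace, the label $\lambda$ in step $i$ equals the Schur–Weyl label $\lambda^{(i)}$ of the untouched qubits $i+1,\dots,n$.

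Those qubits are in the $N$-fold tensor power of a state of rank at most $\chi_i$. So $\lambda$ has at most $\chi_i$ rows, step 4 is well defined, and the output lies in $(\mathbb C^{\chi_i})^{\otimes N}$. Since $\chi_n=1$, the sweep resets everything. With ideal operations,

$$W(\psi^{\otimes N})\le\sum_i\mathbb E\ln R_i(\lambda^{(i)})\le d_\chi\ln(N+1). \tag{10}$$

**Optimality.** Let $\psi_i$ be the state of bond $i$ and qubits $i+1,\dots,n$ generated by $V_n,\dots,V_{i+1}$. Put $\omega_i=\mathbb E\psi_i^{\otimes N}$, so that $\omega_n=1$ and $\omega_0=\Omega_N$. By Haar invariance, $\omega_i$ commutes with collective unitaries on the bond. Schur's lemma gives the first formula below, and averaging over $V_i$ gives the second:

$$\omega_i=\bigoplus_\lambda p_\lambda\frac{I}{\dim\mathcal Q_\lambda^{\chi_i}}\otimes\sigma_\lambda,\qquad \omega_{i-1}=\bigoplus_\lambda p_\lambda\frac{I}{\dim\mathcal Q_\lambda^{m_i}}\otimes\sigma_\lambda.$$

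Here $\sigma_\lambda$ is a state of $\mathcal P_\lambda$ and the remaining qubits, and $p_\lambda$ is the distribution of $\lambda^{(i)}$ in $\Omega_N$. Hence $S(\omega_{i-1})-S(\omega_i)=\mathbb E\ln R_i(\lambda^{(i)})$. The Haar average of the sum in (10) is therefore exactly $S(\Omega_N)$.

Nested Bell pairs around cut $i$ give a member of the class with Schmidt rank $\chi_i$ there. By analyticity, a random member has this rank almost surely. As $N\to\infty$, $\lambda^{(i)}/N$ converges in probability to the Schmidt spectrum [24]. Equation (9) and bounded convergence give $S(\Omega_N)/\ln N\to d_\chi$.

**Efficiency.** The Schur transform has circuits of size $\mathrm{poly}(N,m,\ln(1/\delta))$ and error $\delta$, with $\mathcal Q_\lambda^m$ indexed by Gelfand–Tsetlin patterns [23]. Steps 3 and 4 are instances of Lemma 2 for the uniform distribution on patterns.

To compute the conditional probabilities, fix the entries row by row from the top. The free entries in the current row range over independent intervals. The number of completions below a full row is a constant times a Vandermonde determinant. By multilinearity, its sum over these intervals is one determinant of power sums, computable in polynomial time.

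Each step can thus be implemented with error $O(\delta)$. By Lemma 2, its work on any input is at most $\mathrm{poly}(N,\chi)\ln(1/\delta)$ in absolute value. Only $\mathrm{poly}(n,N,\chi,\ln(1/\delta))$ qubits can be left nonzero. An inverse-polynomial $\delta$ therefore adds at most $\epsilon$ to (10), including the final reset. ∎

### D. Work extraction

After erasure, Lemma 2(b) extracts $nN\ln2-\epsilon$ from the reset qubits. In the regimes of Theorem 4, an efficient protocol therefore extracts $N(n\ln2-S(\rho_\theta))-\frac d2\ln N-O(d)$ without knowing $\theta$. As in [1], the qubits holding the copies have a degenerate Hamiltonian.

---

# Appendices

Appendix A credits earlier work, and Appendix B supplies the thermodynamic tools. Appendices C, D and E prove Theorems 3, 4 and 6.

## Appendix A: Related work

**Thermodynamics of unknown states.** The learning-to-erase construction is from [1]. Universal asymptotic protocols appear in [3–6], and polylogarithmic dissipation for pure qubits in [30]. The closest result on Gibbs states is [6]. It attains the optimal work per site, to any fixed accuracy, for a translation-invariant chain in the thermodynamic limit. Computational restrictions on work are studied in [29]. The cross-entropy form of (2) is the known mismatch cost [7]; our contribution is its efficient realization for interacting systems.

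**Universal coding.** The term $\frac d2\ln N$ is familiar from classical coding [8], and has quantum counterparts in fixed dimension [9, 10]. Gentle estimation followed by coding appears in [11]. What Theorem 4 adds is a polynomial-size circuit, a remainder linear in $d$ for all $n$ and $N$, and a guarantee for arbitrary inputs.

**Gibbs states.** Our thermalization analysis uses the operator Fourier transform and approximate detailed balance of [13]. Repeated bath interactions are analyzed in [14, 15], and the transfer of gaps to narrow frequency windows appears in [15]. Sampler gaps are known in both of our regimes [16, 17], as are imaginary-time locality [18] and strong convexity [19, 20]. We claim no novelty for these properties, and give short proofs of the forms we need.

**Matrix product states.** Schur–Weyl labels across nested cuts were used for testing in [25]. Compression of tensor-network and shallow-circuit states is studied in [26]. Recovering work by randomizing the bond gauge follows the idea of bits-back coding [27].

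## Appendix B: Preliminaries

**Lemma 1 (entropy balance [2]).** Let $\gamma$ be the initial bath state, $\Xi$ the final joint state, and $\tau'$ the final state of the $w$ working qubits. For any state $\sigma$ whose support contains that of $\tau'$,

$$D(\Xi\|\sigma\otimes\gamma)=W(\tau)-S(\tau)-\operatorname{tr}\tau'\ln\sigma.$$

*Proof.* Unitarity gives $S(\Xi)=S(\tau)+S(\gamma)$. Since $\gamma$ is thermal, $-\operatorname{tr}\Xi(I\otimes\ln\gamma)=S(\gamma)+W(\tau)$. ∎

Taking $\sigma=\tau'$ proves (1), because $S(\tau')\le h(\epsilon/w)+\epsilon\ln2$.

The next lemma uses the swap ladder of [2, 12].

**Lemma 2 (classical registers).** Let $p$ be a distribution on $\ell$ bits with efficiently computable bitwise conditional probabilities. There are efficient circuits that:

(a) reset any input $\tau$, leaving at most $\epsilon$ ones in expectation, with work at most $\sum_x\tau_{xx}\ln(1/p_x)+\epsilon$;

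(b) turn $|0^\ell\rangle$ into a state within trace distance $\epsilon$ of $p$, with work at most $-S(p)+\epsilon$.

Their bath is independent of $p$, and their workspace is restored exactly. On every input, $|W|=O(\ell\ln(2\ell/\epsilon))$.

*Proof.* First take one bit with model probability $q\le1/2$ of being one, flipping it if necessary. Use bath gaps $0,\kappa,2\kappa,\dots,E$. Let $E_0$ be the largest gap not exceeding $\ln((1-q)/q)$. Put $E_j=E_0+j\kappa$ and $q_j=(1+e^{E_j})^{-1}$, with $E_J=E$.

Swap the bit with the bath qubits $E_0,\dots,E_J$ in turn. It ends in one with probability at most $e^{-E}$. If it started in one with probability $t$, the work is

$$E_0t+\kappa\sum_{j<J}q_j-Eq_J\le t\ln\frac1q+(1-t)\ln\frac1{1-q}+2\kappa.$$

Here we compared the sum with $\int_{E_0}^\infty(1+e^z)^{-1}dz=\ln(1+e^{-E_0})$; the sum is empty if $E_0=E$.

Starting from zero and swapping in the opposite order produces bias $q_0$, with $|q_0-q|\le\kappa+e^{-E}$. The work is

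$$-E_0q_0-\kappa\sum_{j\ge1}q_j\le-h(q_0)+\kappa+e^{-E}.$$

For $\ell$ bits, erase from last to first, or create from first to last. Compute each conditional bias from the earlier bits, and uncompute it after use. Taking $\kappa$ inverse polynomial and $E=O(\ln(2\ell/\epsilon))$ proves (a) and (b). On any input, each bit contributes at most $E+O(1)$ to $|W|$. ∎

**Remark 1 (composition).** Each stage uses fresh bath qubits. Work is therefore additive, and the work of a stage is an affine function of its reduced input state. A stage controlled by a label register has the same work as if the label had been measured. It preserves the distribution of that label.

**Remark 2 (final reset).** Every protocol ends by swapping each working qubit with a bath qubit of gap $\ln(w^2/\epsilon)$. This ensures accuracy $\epsilon$ on all inputs. It costs at most $\ln(w^2/\epsilon)$ times the expected number of remaining ones, which is negligible when earlier stages have sufficiently small inverse-polynomial error.

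## Appendix C: Correctness of the Gibbs-state erasure protocol

We need to thermalize any input while exchanging only the corresponding energy with the bath.

**Lemma 3.** Let $H$ and $K$ be as in Theorem 3, and let $\rho\propto e^{-H}$ satisfy (5). There is a circuit of size $\mathrm{poly}(K,1/\delta)$ that maps every $\tau$ to a state $\tau'$ with

$$\|\tau'-\rho\|_1\le\delta,\qquad|W(\tau)-\operatorname{tr}H(\tau-\rho)|\le\delta.$$

Its bath depends only on $n,K,\delta$.

*Proof.* Write $B(t)=e^{iHt}Be^{-iHt}=\sum_\nu e^{i\nu t}B_\nu$. For a window function $u$ with inverse Fourier transform $\check u$, define

$$B[u](\omega)=\sum_\nu u(\omega-\nu)B_\nu=\frac1{\sqrt{2\pi}}\int\check u(t)e^{-i\omega t}B(t)\,dt.$$

Plancherel's theorem gives

$$\int B[u]^\dagger B[u]\,d\omega\preceq\|u\|_2^2\|B\|^2I,\qquad\int B[u]B[u]^\dagger d\omega\preceq\|u\|_2^2\|B\|^2I. \tag{11}$$

Take $u(z)=(2\pi\eta^2)^{-1/4}e^{-z^2/(4\eta^2)}$ with $\eta\le1$. Then $\|u\|_2=1$, $\|zu\|_2=\eta$, and $\|e^{\pm z/4}u-u\|_2=O(\eta)$. For each $A$ and $\omega$, put $L=A[u](\omega)$ and $L_\pm=A[e^{\mp z/4}u](\omega)$. These satisfy

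$$\rho^{\mp1/4}L\rho^{\pm1/4}=e^{\pm\omega/4}L_\pm,\qquad L(\omega)^\dagger=L(-\omega),\qquad L_+(\omega)^\dagger=L_-(-\omega). \tag{12}$$

Abbreviate $\sum_A\int_{-\Lambda}^\Lambda d\omega$ by $\int'$. We will simulate the generator

$$\mathcal L(\tau)=\int'e^{-\omega/2}\Big(L\tau L^\dagger-\tfrac12\{L^\dagger L,\tau\}\Big).$$

**Step 1: a gap independent of $\eta$.** Let $\Gamma X=\rho^{1/4}X\rho^{1/4}$, and use the Hilbert–Schmidt inner product. For $y=\Gamma X$, define

$$\partial y=\Gamma[L,X]=e^{-\omega/4}L_-y-e^{\omega/4}yL_+.$$

Time evolution preserves both $\|\cdot\|_\rho$ and the variance. For $y\perp\rho^{1/2}$, Plancherel's theorem and (5) therefore give

$$\sum_A\int_{\mathbb R}\|\partial y\|_2^2\,d\omega=\int|\check u(t)|^2\sum_A\|[A,X(-t)]\|_\rho^2\,dt\ge\frac{\|y\|_2^2}K.$$

We next bound the contribution of $|\omega|>\Lambda$. On $\omega>\Lambda$, equation (11) bounds the integral of $\|e^{-\omega/4}L_-y\|_2^2$ by $O(e^{-\Lambda/2})\|y\|_2^2$. On $\omega<-\Lambda$, use

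$$e^{-\omega/4}L_-=e^{\omega/4}B[e^{-z/4}u](\omega),\qquad B=\rho^{1/2}A\rho^{-1/2},$$

which gives $O(K^2e^{-\Lambda/2})\|y\|_2^2$. By (12), the second term of $\partial y$ has the same form after taking adjoints and reflecting $\omega$.

Choose $e^{\Lambda/2}$ to be a sufficiently large constant times $nK^3$. The total tail is then at most $\|y\|_2^2/(2K)$. Thus

$$\mathcal D_1=-\tfrac12\int'\partial^\dagger\partial$$

annihilates $\rho^{1/2}$ and is at most $-1/(4K)$ on its orthogonal complement.

**Step 2: convergence.** Put $\mathcal D=\Gamma^{-1}\mathcal L\Gamma$. Using (12), and reflecting $\omega$ where needed,

$$\begin{aligned}
\mathcal Dy&=\tfrac12\int'\Big[2L_+yL_+^\dagger-e^{-\omega/2}\big(L_-^\dagger L_+y+yL_+^\dagger L_-\big)\Big],\\
\mathcal D_1y&=\tfrac12\int'\Big[L_+yL_-^\dagger+L_-yL_+^\dagger-e^{-\omega/2}\{L_-^\dagger L_-,y\}\Big].
\end{aligned}$$

Each term of the difference contains $L_+-L_-$ or its adjoint, whose window has norm $O(\eta)$. Cauchy–Schwarz and (11) give

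$$\|\mathcal D-\mathcal D_1\|_{2\to2}\le\beta,\qquad\beta=O(ne^{\Lambda/2}\eta).$$

Let $\tau_t=e^{t\mathcal L}\tau$ and $y_t=\Gamma^{-1}(\tau_t-\rho)$. Trace preservation gives $y_t\perp\rho^{1/2}$, and $\dot y_t=\mathcal D(\rho^{1/2}+y_t)$. If $\beta\le1/(8K)$, then

$$\frac12\frac d{dt}\|y_t\|_2^2\le-\frac{\|y_t\|_2^2}{8K}+\beta\|y_t\|_2.$$

Also $\|y_0\|_2\le\|\rho^{-1}\|^{1/2}\le e^{2K}$. Hölder's inequality now yields

$$\|\tau_t-\rho\|_1\le\|y_t\|_2\le e^{2K-t/(8K)}+8K\beta. \tag{13}$$

**Step 3: energy balance.** In the circuit below, a jump $L(\omega)$ takes energy $\omega$ from the bath. The bath therefore gains energy at rate $\operatorname{tr}\mathcal J\tau_t$, where

$$\mathcal J=-\int'\omega e^{-\omega/2}L^\dagger L.$$

On the other hand,

$$\mathcal L^\dagger(H)=\tfrac12\int'e^{-\omega/2}\big(L^\dagger[H,L]+\mathrm{h.c.}\big),\qquad[H,L]=\omega L-A[zu](\omega).$$

By (11), $\|\mathcal L^\dagger(H)+\mathcal J\|\le3ne^{\Lambda/2}\eta$. Hence

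$$\Big|\int_0^t\operatorname{tr}\mathcal J\tau_s\,ds-\operatorname{tr}H(\tau-\rho)\Big|\le3nte^{\Lambda/2}\eta+K\|\tau_t-\rho\|_1. \tag{14}$$

First choose $t=O(K^2+K\ln(K/\delta))$, and then choose $\eta$ inverse polynomial. This makes both (13) and (14) at most $\delta/2$.

**Step 4: the circuit.** For $\omega\in[0,\Lambda]$, take a fresh bath qubit of gap $\omega$ and apply $e^{-i\sqrt\xi G}$, where

$$G=\sqrt{2\cosh(\omega/2)}\,\big(L\otimes|0\rangle\langle1|+L^\dagger\otimes|1\rangle\langle0|\big).$$

Expand in $\sqrt\xi$. The bath state is diagonal, so odd orders contribute neither to the system channel nor to the bath energy. The second order gives $\xi$ times the integrands of $\mathcal L$ and $\mathcal J$, summed over $\pm\omega$. For $\xi\|G\|^2\le1$, both remainders are $O((1+\Lambda)\xi^2\|G\|^4)$.

The Fourier integral bounds $\|L\|$ and $\|dL/d\omega\|$ by $\mathrm{poly}(1/\eta)$. A Riemann sum in $\omega$ and a first-order product formula therefore reproduce $\tau_t$ and the integral in (14) to error $\delta/4$, with polynomially many such interactions. Their schedule depends only on $n,K,\delta$.

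Finally, $G$ is a Gaussian-weighted time integral of the Pauli operator $A\otimes\sigma_x$, evolved under $H+\omega|1\rangle\langle1|$. Truncate and discretize this integral, and apply product formulas again. This implements each interaction to any inverse-polynomial error with polynomially many gates, which accounts for the remaining $\delta/4$. ∎

*Proof of Theorem 3.* Apply Lemma 3 successively to $H_j=(1-j/m)H$ for $j=0,\dots,m$, and let $\sigma_j$ be their Gibbs states. Up to an error $(m+1)\delta$, the work is

$$\operatorname{tr}H(\tau-\sigma_0)+\sum_{j=1}^m\operatorname{tr}H_j(\sigma_{j-1}-\sigma_j)=-\operatorname{tr}\tau\ln\sigma_0-n\ln2+\sum_{j=1}^mD(\sigma_{j-1}\|\sigma_j).$$

The second derivative of $\ln\operatorname{tr}e^{-sH}$ is at most $K^2$, so each relative entropy is at most $K^2/(2m^2)$. Now erase the $n$ qubits by Lemma 2 with the uniform distribution, and apply the final reset. Together these cost at most $n\ln2+\epsilon/2$. Taking $m=\lceil2K^2/\epsilon\rceil$ and $\delta=\epsilon/(4m+4)$ proves (2). ∎

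## Appendix D: Local Hamiltonians

We prove Theorem 4. Write $\rho=\rho_\theta$, and keep the notation $\Gamma$. Constants depend only on $k,\Delta,b$, and all estimates are uniform on $\Theta$. In particular, they hold along the path $s\theta$ required by Theorem 3. Clearly $g\le k\Delta$ and $d\le\Delta n$.

### 1. Imaginary-time locality

Put $\ell=3k^2\Delta$. Consider sets $J$ of at most $\ell$ qubits, contained in an interval of length $\ell$ in the chain regime. A sequence of blocks is *attached* to $J$ if each block meets $J$ or an earlier block. Let $c_m$ be the largest number of attached sequences of length $m$, and put

$$F(z)=\sum_{m\ge0}c_mz^m/m!.$$

In general, $c_m\le\prod_{j<m}\Delta(\ell+jk)\le(\Delta(\ell+k))^mm!$. So $F$ converges near zero, and $F(0)=1$.

On a chain, track the smallest interval containing $J$ and the blocks chosen so far. At most $2\Delta$ choices enlarge it, each by at most $k$. Summing over the number $j$ of enlargements gives $c_m\le\sum_j\binom mj(2\Delta)^j(\Delta(\ell+jk))^{m-j}$. Hence

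$$F(z)\le\sum_{j\ge0}\frac{(2\Delta z)^j}{j!}e^{z\Delta(\ell+jk)}<\infty\quad\text{for all }z\ge0.$$

Only attached sequences contribute to a nested-commutator expansion. For $O$ supported on $J$, we therefore have

$$\|\rho^sO\rho^{-s}\|\le F(b)\|O\|,\qquad|s|\le1/2. \tag{15}$$

This proves the second condition in (5).

We need a similar bound for superoperators, in the norm induced by $\|\cdot\|_2$. Let $T_i$ be contractions supported on sets $J_i$ as above, with each qubit in boundedly many $J_i$. Put $t_i=\Gamma T_i\Gamma^{-1}$. We claim that

$$\sum_j\big\|[t_i,t_j^\dagger]-[T_i,T_j^\dagger]\big\|\le C\big(F(Rb)^2-1\big), \tag{16}$$

with constants $C,R$ independent of $b$.

Indeed, $\Gamma$ is proportional to $\exp(\frac14\sum_a\theta_a\{P_a,\cdot\})$. So $t_i$ expands over sequences attached to $J_i$, and a term of length $m$ has norm at most $b^m/m!$. The same holds for $t_j^\dagger$.

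Terms of lengths $m$ and $m'$ commute unless $J_i$ and $J_j$ are within distance $m+m'$ in the interaction graph. For fixed $i$, bounded degree leaves $O(R^{m+m'})$ such indices $j$. Summing over $(m,m')\ne(0,0)$ proves (16). Its right side is finite for chains, and tends to zero with $b$ in general.

### 2. The variance inequality

Let $E_J(X)=2^{-|J|}I_J\otimes\operatorname{tr}_JX$.

*High temperature.* Take the commuting orthogonal projections $T_i=\mathrm{id}-E_{\{i\}}$. The $t_i$ are commuting idempotents. For sufficiently small $b_0$, equation (16) bounds the row sums of the symmetric matrix $\|[t_i,t_j^\dagger]\|$ by $1/2$. With $\mathcal K=\sum_it_i^\dagger t_i$,

$$\|\mathcal Ky\|_2^2=\sum_{i,j}\|t_it_jy\|_2^2+\sum_{i,j}\langle t_iy,[t_i,t_j^\dagger]t_jy\rangle\ge\frac12\sum_i\|t_iy\|_2^2.$$

So $\mathcal K^2\succeq\mathcal K/2$. The kernel of $\mathcal K$ is spanned by $\rho^{1/2}$, and hence $\operatorname{Var}_\rho X\le2\sum_i\|T_iX\|_\rho^2$.

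Now $T_iX=\frac14\sum_{A\text{ on }i}A[A,X]$, and (15) gives $\|AY\|_\rho\le F(b)\|Y\|_\rho$. This proves the first condition in (5).

*Chains.* Let $G=\theta\cdot P$, and obtain $G'$ by deleting the at most $\Delta$ terms whose blocks cross the middle. The operator $E(s)=e^{sG}e^{-sG'}$ satisfies

$$E'(s)=e^{sG}(G-G')e^{-sG}E(s).$$

Equation (15) and Grönwall's inequality bound $\|E(1/4)\|$ by a constant $c$. Exchanging $G$ and $G'$ bounds its inverse in the same way.

The norms $\|e^{G/4}Xe^{G/4}\|_2$ and $\|e^{G'/4}Xe^{G'/4}\|_2$ therefore agree within a factor $c^2$. Normalization cancels in the variance inequality, so deleting these terms changes its best constant by a factor of at most $c^8$.

For a product state, the commutator form is a tensor sum of the two forms. Its best constant is thus the larger of their constants. Bisect repeatedly, and finally compare each single qubit with $G=0$ in the same way. The resulting constant is $c^{O(\log n)}=\mathrm{poly}(n)$.

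Thus (5) holds in both regimes with $K=\mathrm{poly}(n)$. Theorem 3 shows that the family is efficiently erasable.

### 3. Strong convexity

For $v\in\mathbb R^d$, put $O=v\cdot(P-\nabla\phi(\theta))$. The logarithmic mean dominates the geometric mean, so

$$v^T\nabla^2\phi\,v=\int_0^1\operatorname{tr}(\rho^sO\rho^{1-s}O)\,ds\ge\|O\|_\rho^2.$$

Let $J_a$ be the union of the blocks meeting $B_a$, and take $T_a(X)=E_{J_a}(P_aX)$. Then $T_a(I)=0$ and $T_a(P_{a'})=\delta_{aa'}I$. Indeed, if $B_{a'}$ meets $B_a$, the product $P_aP_{a'}$ is supported in $J_a$ and is traceless unless $a=a'$. Otherwise it acts as $P_a$ on $B_a$, so its partial trace vanishes.

The vectors $u_a=t_a^\dagger\rho^{1/2}$ therefore satisfy $\langle u_a,\Gamma O\rangle=v_a$. Since $t_a\rho^{1/2}=0$, their Gram matrix is

$$\langle u_a,u_{a'}\rangle=\langle\rho^{1/2},[t_a,t_{a'}^\dagger]\rho^{1/2}\rangle.$$

For each $a$, only boundedly many $[T_a,T_{a'}^\dagger]$ are nonzero. By (16), the Gram matrix has absolute row sums at most a constant $C'$. Hence $\|v\|^2\le C'\|O\|_\rho^2$, and we may take $\alpha=1/C'$.

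### 4. Computing the estimate

Mann and Minko [21] give a deterministic algorithm that approximates $\operatorname{tr}e^{\theta\cdot P}$ to relative error $\delta$ in time $\mathrm{poly}(n,1/\delta)$, provided $b\le1/(e^4\Delta\binom k2)$. We take $b_0$ below this value.

For a finite-range chain at any fixed temperature, Ref. [22] constructs a matrix product operator approximating $e^{\theta\cdot P}$ to relative trace-norm error $\delta$, in deterministic time $\mathrm{poly}(n,1/\delta)$. Its trace gives the required approximation. All hypotheses of Theorem 2 now hold.

For grid couplings, use the estimator of Methods B on $s$ copies. Strong convexity gives $\|\hat\theta-\theta^*\|^2\le2/(\alpha s)$. By (8) and Markov's inequality, rounding $\hat\theta$ identifies the grid point with probability at least $2/3$ for some $s=O(d/\zeta^2)$. This completes the proof of Theorem 4. ∎

## Appendix E: Computational hardness of erasure

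*Proof of Theorem 6.* For some constant $c>0$, finding a cut within $cn$ of the maximum in a 3-regular graph is NP-hard [28]. Call such a cut *good*, and take $b\ge(\ln2)/c$. The state $\rho_G$ gives a cut of size $j$ weight proportional to $e^{2bj}$. Its probability of a cut that is not good is therefore at most $2^ne^{-2bcn}\le1/2$.

Put $\tau=\rho_G^{\otimes N}$, and suppose that $W(\tau)\le S(\tau)+\Sigma$. Prepare a fresh bath and the working state

$$\sigma=\tfrac12|0^w\rangle\langle0^w|+\tfrac12\,2^{-w}I.$$

Run the protocol backward, and let $\omega$ be the resulting state of the input qubits. This takes polynomial time.

Accuracy gives $-\operatorname{tr}\tau'\ln\sigma\le2\ln2$ for the forward output $\tau'$. Lemma 1 and data processing therefore imply

$$D(\tau\|\omega)\le\Sigma+2\ln2.$$

Let $q$ be the probability that measuring the first copy of $\omega$ gives a good cut. Applying data processing to this event yields $D(\tau\|\omega)\ge\frac12\ln(1/q)-\ln2$. Hence $q\ge e^{-2\Sigma}/64$.

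If $\Sigma=O(\ln n)$, the largest cut in polynomially many independent runs is good with high probability. Thus $\mathsf{NP}\subseteq\mathsf{BQP}$. ∎
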